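# A Short Proof of Tractability for Productive Actual Causation with Bounded In-Degree and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Productive actual causation, due to Lee and Bareinboim, is a recursive criterion for whether one event brought about another. Their main theorem concerns finite acyclic causal models with $n$ variables, domain size $d$, in-degree $k$, and depth $L$. It bounds the runtime of a memoized checker by $O(n^2 d^{O(k^L)})$, at unit cost per structural equation evaluated. The proof combines a reconstruction of witnesses, a lexicographic termination argument, and a count of submodels. We give a proof that needs none of the three: minimal witnesses already consist of ancestors of the effect, and the recursion tree has at most $L$ levels. The same checker, even without memoization, takes time $n\,d^{O(k^L)}$ for $k\ge2$. For $k=1$ it is polynomial for each fixed $L$, and a but-for test solves the problem in time $O(nd)$. The checker lets each intermediate choose its own witness; a small modification gives the same bounds when the witness must be shared.

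## 1 INTRODUCTION

When a bottle shatters after two people throw rocks at it, how much computation does it take to decide whose throw was a cause? For the definition of Halpern and Pearl [2005] (HP), such questions are intractable in general under standard complexity assumptions [Eiter and Lukasiewicz, 2002a, Aleksandrowicz et al., 2017]. The *productive* definition of Lee and Bareinboim [2026] adds a further difficulty, since one causal query generates others. Their main theorem (Thm. 4.2) shows that it can nevertheless be checked in polynomial time when the causal graph has bounded in-degree and depth. This paper gives a shorter proof of that theorem.

**Changing variables versus changing models.** The definition generates queries in two ways. Its production condition asks whether the intermediates between cause and effect are causes. Its asymmetry condition repeats the dependence and production tests in an altered model. Either way, the next variable to be tested as a cause lies strictly downstream.

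**Example 1.1 (Preemption).** In the familiar rock-throwing story, Suzy's throw determines whether she hits, and her hit prevents Billy's. Testing her throw for production raises questions about the two hits. Testing it for asymmetry moves to a model in which she does not throw, and again raises questions about the two hits. The model has changed, but no new query asks whether a throw is a cause. □

**Prior analyses.** To our knowledge, the only earlier proof is that of Lee and Bareinboim [2026, App. E]. It establishes termination by a lexicographic order that tracks both kinds of change. It justifies a restricted witness search by constructing a replacement witness. It then counts the reachable submodels and uses memoization to pay once for each query in each submodel. We keep their algorithm and their elementary counts of paths, ancestors, and witnesses.

Discarding irrelevant variables is an established technique for HP causes [Hopkins, 2002; Eiter and Lukasiewicz, 2002b, Sec. 3]. Woydt et al. [2026, proof of Thm. 6] use minimality to exclude variables that cannot influence the effect, in their case for the modified HP definition. Our Prop. 3.1 is the same argument applied to productive causes. Bounding a recursion by its depth and branching is the standard bounded search tree method [Cygan et al., 2015, Ch. 3]. Our contribution is to show that these two devices suffice.

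**Our approach.** We follow the queried variable through the recursion and ignore which submodel it is queried in. For finite acyclic models with unit-cost structural equations, this gives the following results.

1. We prove the tractability theorem, with or without memoization, by one count of the recursion tree (Thm. 3.2). The runtime is linear in $n$ and polynomial in $d$ for all fixed $k,L$, and is $n\,d^{O(k^L)}$ for $k\ge2$.
2. We settle two points of interpretation in the original statement. Its definition, read literally, shares the witness with the intermediates, whereas its algorithm does not; we obtain the same bound for both versions (Cor. 3.3). At $k=1$, the constant in the exponent $O(k^L)$ must depend on $L$ for that algorithm, but a direct test takes time $O(nd)$ (Prop. 3.4).

The first result does not use the second.

**Paper organization.** Sec. 2 gives the definitions. Sec. 3 states the algorithm and the results, and compares the two proofs. Sec. 4 concludes. App. A contains the proofs, which rely on no outside result.

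## 2 BACKGROUND

### 2.1 STRUCTURAL CAUSAL MODELS

We work in a structural causal model $\mathcal M$ [Pearl, 2009] whose exogenous variables have a fixed setting $\mathbf u$. Each of the $n$ endogenous variables has a finite domain and is computed from its parents by a structural function. The graph $G(\mathcal M)$ on the endogenous variables, with edges from parents to children, is acyclic.

A *partial assignment* $\mathbf a$ gives values to some endogenous variables. Replacing their functions by those constants yields a *submodel*, whose graph is a subgraph of $G(\mathcal M)$. In a given submodel, $V(\mathbf u)$ is the value of $V$, and $V_{\mathbf a}$ is its value after the further intervention $\mathbf a$. We write $\operatorname{Anc}(Y)$ for the ancestors of $Y$ in that submodel, including $Y$.

Let $k$ be the largest in-degree of $G(\mathcal M)$, $L$ the largest number of edges on a directed path, and $d$ the largest domain size. We assume $k,L\ge1$ and $d\ge2$, since otherwise there are no edges or no alternative values, and hence no causes.

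The graph is given by parent lists, and evaluating a structural function takes one step. Solving a submodel therefore costs $O(n)$, as in the original analysis. If an evaluation costs $\tau$, multiply all upper bounds on time by $\tau$.

### 2.2 PRODUCTIVE ACTUAL CAUSATION

Fix the effect $Y$ and its value $y$ in $\mathcal M$. The target $y$ stays the same in every submodel. An assignment $\mathbf a$ *flips* the effect if $Y_{\mathbf a}\ne y$. The *intermediates* of a path are its vertices other than its endpoints.

**Definition 2.1 (Productive cause; after Lee and Bareinboim [2026, Def. 3.3 and Algs. 1–2]).** Let $\mathcal N$ be $\mathcal M$ or one of its submodels, and let $X\ne Y$. A *candidate* for $X$ is a pair $(x',\mathbf w')$. Here $x'\ne X(\mathbf u)$ is a value of $X$, and the *witness* $\mathbf w'$ assigns values to a set $\mathbf W$ of variables $V\notin\{X,Y\}$ that satisfy $V_{x'}=V(\mathbf u)$. We call $X$ a *cause* in $\mathcal N$ if some candidate meets three conditions.

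- **C1 (Dependence).** The assignment $(x',\mathbf w')$ flips the effect. No assignment to a proper subset of $\{X\}\cup\mathbf W$ does so, among those that either omit $X$ or give it the value $x'$.
- **C2 (Production).** Some directed path from $X$ to $Y$ avoids $\mathbf W$, and each of its intermediates $P$ satisfies (a) $P_{x',\mathbf w'}\ne P(\mathbf u)$ and (b) $P$ is a cause in $\mathcal N$.
- **C3 (Asymmetry).** In $\mathcal N_{X=x'}$, no candidate for $X$ satisfies both C1 and C2.

For $x=X(\mathbf u)$, the statement "$X=x$ causes $Y=y$" means that $X$ is a cause in $\mathcal M$. The empty assignment is included in C1, so C1 fails in any submodel where $Y\ne y$.

**Separate versus shared witnesses.** Condition (b) is the one that the original algorithm checks. The wording of the original definition suggests a different condition:

> (b′) The particular pair $(P_{x',\mathbf w'},\mathbf w')$ is a candidate for $P$ and satisfies C1–C3.

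We call the definition that uses (b′) throughout the *shared-witness* version.

**Example 2.2 (Firing squad).** Let $A=B=C=1$, with equations $A=C$, $B=C$, and $Y=A\vee B$. Setting $C=0$ changes both $A$ and $B$, so the witness for $C$ must be empty. Under (b), $C$ is a cause, because $A$ is a cause with its own witness $B=0$. Under (b′) it is not, because neither $A=0$ nor $B=0$ flips the effect alone. □

Lee and Bareinboim [2026, Ex. C.1] reach the first verdict, as does their algorithm. We therefore read their theorem with (b), and treat (b′) in Cor. 3.3.

## 3 ALGORITHM AND COMPLEXITY

The following are the two procedures of Lee and Bareinboim in condensed notation. The symbol ⊥ denotes failure.

**Algorithm 1** CAUSES$(\mathcal N,X)$

```
1  for each value x′ ≠ X(u) of X:
2      r ← PRODUCES(N, X, x′)
3      if r ≠ ⊥ and PRODUCES(N_{X=x′}, X, x″) = ⊥ for all x″ ≠ x′:
4          return r
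5  return ⊥
```

**Algorithm 2** PRODUCES$(\mathcal N,X,x')$

```
1  for each directed path π from X to Y in G(N):
2      if CAUSES(N, P) ≠ ⊥ for every intermediate P of π:
3          E ← { V ∈ Anc(Y) \ π : V_{x′} = V(u) }
4          for each partial assignment w′ on E:
5              if (x′, w′) satisfies C1, and C2(a) along π:
6                  return (x′, w′, π)
7  return ⊥
```

**Walkthrough.** Each quantifier of Def. 2.1 becomes a loop, including the quantifier over smaller assignments in C1. The only shortcut is that witnesses are drawn from $\operatorname{Anc}(Y)$. The original writes this restriction as $\operatorname{Anc}(\pi)\setminus\pi$, which equals $\operatorname{Anc}(Y)\setminus\pi$ because $\pi$ ends at $Y$. The shortcut discards only candidates that would fail anyway.

**Proposition 3.1 (Witnesses are ancestors).** *In any submodel, a candidate satisfying C1 has $\mathbf W\subseteq\operatorname{Anc}(Y)$.*

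**Tractability.** Put
$$m=1+k+\dots+k^L .$$

**Theorem 3.2 (Tractability).** *For finite acyclic models with unit-cost structural functions, Alg. 1 decides whether $X=x$ causes $Y=y$ in the sense of Def. 2.1. With or without memoization, its runtime is*
$$O\big(n\,(dm)^{2L}\,(d+1)^{2m}\big). \tag{1}$$
*For all fixed $k$ and $L$, this is linear in $n$ and polynomial in $d$. For $k\ge2$, it is $n\,d^{O(k^L)}$, with an absolute constant in the exponent.*

Nested calls move along a directed path, so the recursion has at most $L$ levels. Each call spawns at most $(dm)^2$ others. The last factor in (1) counts pairs consisting of a witness and an assignment that challenges its minimality (App. E of the original and App. A here give the respective full counts).

Polynomial time in $n$ and $d$ for fixed $k,L$ is what the original theorem means by fixed-parameter tractability. In the usual terminology, both bounds give fixed-parameter tractability in $(k,L,d)$.

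**Shared witnesses.** If each call returns all its successful candidates, the same count handles (b′).

**Corollary 3.3 (Shared witnesses).** *Under the assumptions of Thm. 3.2, the shared-witness version can also be decided within the bound (1).*

**In-degree one.** When $k=1$ we have $m=L+1$, while $k^L=1$. Thm. 3.2 then gives the original bound if the constants may depend on the fixed parameters. With absolute constants, that bound is false for Alg. 1, but a simpler algorithm attains it.

**Proposition 3.4 (In-degree one).** *Let $k=1$.*

1. *In both versions of the definition, $X=x$ causes $Y=y$ if and only if $Y_{x'}\ne y$ for some $x'$. This can be tested in time $O(nd)$.*
2. *For all $L,d\ge2$, there is an instance with $n=L+1$ on which Alg. 1 tries at least $(d+1)^{L-1}$ witnesses, even with memoization.*

Thus both versions of the decision problem can be solved in time $n\,d^{O(k^L)}$, with an absolute constant, for every $k\ge1$.

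**Comparison with prior work.** Table 1 lists the steps that the new proof removes.

Table 1: The two proofs of the tractability theorem.

| Task | Lee and Bareinboim [2026] | This paper |
|---|---|---|
| Restrict the witness | Build a new witness, compare interventions by a three-case topological induction, then minimize again (their Prop. 4.1) | The given witness already qualifies |
| Prove termination | Use a lexicographic order on fixed variables and path length (their Lem. E.1) | Follows from the depth bound used for the runtime |
| Count calls | Count submodels and charge calls to memoized queries | Depth and branching |

Leaving the witness unchanged also avoids a delicate point. The original proof ends by passing to a smaller witness, without verifying that C2(a) survives or that minimality holds against assignments with other values. Here neither check arises.

## 4 CONCLUSION

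For bounded in-degree and depth, the tractability of productive actual causation follows from two features of its definition. Minimality confines witnesses to the ancestors of the effect, and every recursive query moves downstream. Memoization may save time in practice, but the theorem holds without it.

## A PROOFS

### A.1 THE TRACTABILITY THEOREM

*Proof of Prop. 3.1.* The value of $Y$ is computed from the equations of its ancestors alone. If $\mathbf W$ contained a non-ancestor, deleting it from $(x',\mathbf w')$ would leave an assignment that still flips the effect, contrary to C1. □

*Proof of Thm. 3.2.* Run the algorithm without memoization. Form the tree of calls to CAUSES, treating each call to PRODUCES as part of the node that makes it.

**Depth.** A child's variable is an intermediate on a path from its parent's variable to $Y$. Whatever the submodel, this path lies in $G(\mathcal M)$. Hence the variables of any branch with $r\ge2$ nodes, followed by $Y$, are $r+1$ distinct vertices of one directed path in $G(\mathcal M)$. So the tree has at most $L$ levels. All loops are finite, and the algorithm terminates.

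**Correctness.** Suppose the children of a node answer correctly. By Prop. 3.1, each of its calls to PRODUCES then succeeds exactly when some candidate with the given alternative value satisfies C1 and C2. Line 3 of Alg. 1 adds exactly C3, so the node answers correctly. Induction from the leaves gives correctness at the root.

**Runtime.** Walking backward from $Y$ offers at most $k$ choices per step, so at most $m$ directed paths end at $Y$. In particular $|\operatorname{Anc}(Y)|\le m$, and there are at most $(d+1)^m$ partial assignments on $\operatorname{Anc}(Y)$.

A node calls PRODUCES at most $d^2$ times. Each call examines at most $m$ paths, each with fewer than $m$ intermediates. A node therefore has at most $b=(dm)^2$ children, and the tree has at most $1+b+\dots+b^{L-1}\le2b^{L-1}$ nodes.

For each of the at most $d^2m\le b$ paths it examines, a node tries at most $(d+1)^m$ witnesses. Testing a witness requires solving the model under at most $(d+1)^m$ assignments, at cost $O(n)$ each. Listing paths and ancestors by the backward walk, and forming submodels and the sets $E$, adds $O(nb)$. Each node thus does $O(nb(d+1)^{2m})$ work of its own. Multiplying by the number of nodes gives (1).

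Memoization only skips calls. Its $O(b)$ table accesses per node cost $O(nd)$ each in a trie, which is within the same bound.

Finally, if $k\ge2$ then $2^L\le m\le2k^L$. Hence $m^L\le2^{(\log_2m)^2}=2^{O(m)}$ and $d^L\le d^m$. Since $d\ge2$, the bound (1) is $n\,d^{O(m)}=n\,d^{O(k^L)}$. □

### A.2 THE TWO SUPPLEMENTS

*Proof of Cor. 3.3.* Modify the procedures to return sets of candidates. For each path, PRODUCES calls CAUSES once per intermediate $P$ and keeps the returned set $S_P$. It collects every $(x',\mathbf w')$ that passes line 5 and has $(P_{x',\mathbf w'},\mathbf w')\in S_P$ for all intermediates $P$ of that path. CAUSES returns the union of these collections over the values $x'$ for which every call in its line 3 returns the empty set.

Prop. 3.1 uses only C1, so it still applies, and C3 depends on a candidate only through $x'$. By induction from the leaves, CAUSES returns exactly the candidates that satisfy the shared-witness conditions.

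The recursive calls remain outside the witness loop, so the bounds on depth and branching are unchanged. Each set has at most $(d+1)^m$ members, so a lookup or insertion by scanning costs $O(n(d+1)^m)$. A node performs at most $m$ such operations for each of at most $d^2m(d+1)^m$ witnesses. The extra work is $O(nb(d+1)^{2m})$ per node, and (1) follows as before. □

*Proof of Prop. 3.4.* (1) The ancestors of $Y$ form a chain. Under an intervention, only the assigned ancestor nearest to $Y$ matters to $Y$. Every assignment that flips the effect therefore has a one-variable restriction that also flips it. So C1 forces $\mathbf W=\emptyset$ and $Y_{x'}\ne y$.

Conversely, suppose $Y_{x'}\ne y$. Then $x'\ne x$ and $X$ lies on the chain. We show that $(x',\emptyset)$ satisfies C1–C3 by induction on the distance from $X$ to $Y$. C1 holds because $Y(\mathbf u)=y$. C3 holds because $Y\ne y$ in $\mathcal M_{X=x'}$. For an intermediate $P$, put $p'=P_{x'}$. Then $Y_{P=p'}=Y_{x'}\ne y$, so $p'\ne P(\mathbf u)$, and $(p',\emptyset)$ satisfies C1–C3 by induction. This proves C2 in either version. Testing all $x'$ takes at most $d$ solutions of the model.

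(2) Take the chain $Z_1\to\dots\to Z_{L-1}\to X\to Y$ with all domains $\{0,\dots,d-1\}$. Let $Z_1=U_1$, let each later variable up to $X$ copy its parent, and let $Y=U_2\cdot X$ with $U_2$ binary. Set $U_1=U_2=0$. In the first call to PRODUCES, the only path is $X\to Y$, and $E=\{Z_1,\dots,Z_{L-1}\}$. No candidate flips the effect, so all $(d+1)^{L-1}$ witnesses are tried. □
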